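# Dynamic inverse problems: Optimal regret for single-loop online algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop online methods spend, on each data frame, only one step of an iterative solver on the governing PDE and one on its adjoint. Jauhiainen, Nabou and Valkonen bounded the regret of such a primal-dual method from tracking inequalities for the solver. For a data term with smoothness factor $L$ and growth factor $\gamma>0$, and a solver with error gain $\varsigma$, both their inverse step length and their regret coefficient are of order $L+\varsigma^2/\gamma$. We construct gradient estimates that, under the same tracking inequalities, admit the step lengths of the exact-gradient method, however slow the solver is. With one solver, the regret coefficient falls to $L+\varsigma\sqrt{L/\gamma}$. With two copies of the solver used alternately, it depends on $\gamma$ only logarithmically. Second-order growth can also be dropped: the regret over $N$ frames then grows like $N^{1/3}$ and $\log N$, respectively. Matching lower bounds show that these orders are optimal, and that further copies do not help.

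## 1 Introduction and motivation

In flow monitoring with Electrical Impedance Tomography (EIT), a conductivity has to be reconstructed from a rapid stream of boundary measurements. One gradient of the data term requires the solution of an elliptic PDE and its adjoint, which may take longer than the interval between two measurements. Single-loop methods [3, 4, 5] therefore keep approximate solutions in memory, and improve them a little on each frame. Every change of the conductivity disturbs these approximations, so the outer method and the solver interfere with each other. We determine how much this interference has to cost.

**Online optimisation framework.** On frame $k$, we are given the objective

$$V_k(x):=F_k(x)+E_k(x)+G_k(K_kx),\qquad E_k=J_k\circ S_{k,u}.$$

Here $S_{k,u}$ solves a PDE or an inner optimisation problem, and $E_k$ is smooth but possibly nonconvex. The convex functions $F_k$ and $G_k$ and the linear operator $K_k$ model, for example, box constraints and total variation.

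Jauhiainen, Nabou and Valkonen [4] insert a single-loop estimate of $\nabla E_k$ into the predictive primal-dual method of [2]. They describe the solver through tracking inequalities. These say that a unit change of the parameter causes, $j$ frames later, a gradient error of at most $\psi_j\le aq^j$, where $q<1$. We call $\varsigma:=\sum_{j\ge1}\psi_j$ the *gain* of the solver.

Their main result is [4, Theorem 3.6]. If $E_k$ satisfies three-point inequalities with smoothness factor $L$ and growth factor $\gamma>0$, then so does the estimate, up to errors, with a smoothness factor

$$\lambda_E\ge L+\frac{5\varsigma^2}{2\gamma}.$$

The step lengths must obey $\tau\lambda_E+\tau\sigma\|K_k\|^2\le1$. Consequently, $\lambda_E$ also multiplies the primal initialisation and prediction errors in the regret. This is costly for ill-posed problems, where $\gamma$ is small or zero.

**Contributions.** We keep the primal-dual step and the tracking inequalities, but change where the solver is run. In Theorem 3.3, we obtain estimates with $\lambda_E=L$. Corollary 3.4 gives the following orders of regret, shown here for nonexpansive predictors.

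| Estimate | $\lambda_E$ | Regret coefficient, $\gamma>0$ | Growth in $N$, $\gamma=0$ |
|---|---|---|---|
| [4] | $L+\varsigma^2/\gamma$ | $L+\varsigma^2/\gamma$ | not covered |
| One solver | $L$ | $L+\varsigma\sqrt{L/\gamma}$ | $N^{1/3}$ |
| Two solvers | $L$ | $L+L\,\dfrac{\max\{1,\log(a/\sqrt{L\gamma})\}}{\log(1/q)}$ | $\log N$ |

Theorem 3.6 treats data terms that are only locally strongly convex. For bounded dual domains, as with total variation, it allows errors that persist forever, whereas [2, 4] need bounded partial sums.

In Section 4, we show that the step length restriction of [4] is necessary for the estimate used there. We then prove that the last two rows of the table are optimal among deterministic methods that know the solver only through the tracking inequalities.

Several ingredients are known. A proximal term centred at an exponential average of the iterates was used by Zhang and Luo [9] to stabilise nonconvex augmented Lagrangian methods. Gradients are evaluated at averaged points in accelerated primal-dual methods [1]. Holding the parameter fixed while a solver catches up is the principle of the background solver of [2], and alternating between two copies is ordinary double buffering. The sequence $\psi_j$ comes from [3], and our lower bound uses a resisting oracle in the manner of [7].

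In online bilevel optimisation, Tarzanagh et al. [8, Theorem 7] bound the dynamic regret for convex outer functions whose gradients vanish at the minimisers. They use exact adjoints and of the order of $\log k$ inner steps on round $k$. Our work per frame is constant. The recent single-loop analyses [6, 10] concern stationarity instead of function values, and their outer step lengths shrink as the inner problem becomes harder.

**Notation and elementary results.** All Hilbert spaces are real, and $\mathbb B(x,\delta)$ is a closed ball. For self-adjoint $M\ge0$, we write $\|v\|_M^2:=\langle Mv,v\rangle$. We use the identity

$$\langle M(v-v'),v-v''\rangle=\tfrac12\|v-v'\|_M^2+\tfrac12\|v-v''\|_M^2-\tfrac12\|v'-v''\|_M^2. \tag{1.1}$$

For non-negative sequences $(f_j)_{j\ge0}$ and $(\rho_k)_{k\ge1}$, we set $(f*\rho)_k:=\sum_{j\ge0}f_j\rho_{k-j}$, with $\rho_k:=0$ for $k\le0$. By the Cauchy–Schwarz inequality,

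$$(f*\rho)_k^2\le\Bigl(\sum_jf_j\Bigr)(f*\rho^2)_k. \tag{1.2}$$

## 2 An anchored online primal-dual method

We first state the outer method, and identify the inequality that its gradient estimates have to satisfy. We write $v=(x,y)$ for primal-dual pairs.

### 2.1 Assumptions and basic setup

**Assumption 2.1 (Structure).** For all $k\ge0$, on Hilbert spaces $X_k$ and $Y_k$:

1. $F_k$ and $G_k^*$ are convex, proper, and lower semicontinuous, $E_k:X_k\to\mathbb R$ is Fréchet differentiable, and $K_k:X_k\to Y_k$ is bounded and linear.
2. We are given a convex set $\Omega_k\supset\operatorname{dom}F_k$ and a primal predictor $P_{k+1}:\Omega_k\to\Omega_{k+1}$.
3. The factor $L>0$ and the step lengths $\tau,\sigma>0$ satisfy $\tau L+\tau\sigma\|K_k\|^2\le1$.

The last condition is the usual one for exact gradients.

**Algorithm 2.1.** Pick $v^0\in X_0\times Y_0$, an *anchor* $z^0\in\Omega_0$, and $\theta\in(0,1/4]$. On each frame $k\ge1$:

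1. Predict $\breve v^k=(\breve x^k,\breve y^k)$ from the past iterates in any way, and set $\breve z^k:=P_k(z^{k-1})$.
2. Obtain $g^k$ from a solver, as described in Section 3.1, and set
$$\widetilde{\nabla E}_k:=g^k+L(\breve x^k-\breve z^k).$$
3. Update
$$\begin{aligned}
x^k&:=\operatorname{prox}_{\tau F_k}\bigl(\breve x^k-\tau\widetilde{\nabla E}_k-\tau K_k^*\breve y^k\bigr),\\
y^k&:=\operatorname{prox}_{\sigma G_k^*}\bigl(\breve y^k+\sigma K_k(2x^k-\breve x^k)\bigr),\\
z^k&:=\breve z^k+\theta(x^k-\breve z^k).
\end{aligned}$$

The updates of $x^k$ and $y^k$ are those of [2, 4]. By convexity, the anchors stay in $\Omega_k$. We set

$$m:=\frac L\theta,\qquad \rho_k:=\|x^k-\breve z^k\|,\qquad
M_k:=\begin{pmatrix}(\tau^{-1}-L)\operatorname{Id}&-K_k^*\\-K_k&\sigma^{-1}\operatorname{Id}\end{pmatrix}.$$

The step length condition gives $M_k\ge0$. For a comparison sequence $\bar v^k\in\operatorname{dom}F_k\times\operatorname{dom}G_k^*$, let

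$$\Phi_k:=\tfrac12\|v^k-\bar v^k\|_{M_k}^2+\tfrac m2\|z^k-\bar x^k\|^2,\qquad
A_k:=\tfrac m2\|z^k-\bar x^k\|^2-\tfrac L2\|x^k-\bar x^k\|^2.$$

Define $\breve\Phi_k$ and $\breve A_k$ in the same way, with $(\breve v^k,\breve z^k)$ in place of $(v^k,z^k)$. The *prediction error* is $\varepsilon_k^\dagger:=\breve\Phi_k-\Phi_{k-1}$.

### 2.2 Regret

For a number $\Delta_k$, put

$$\mathcal G_k:=\Delta_k+F_k(x^k)-F_k(\bar x^k)+G_k^*(y^k)-G_k^*(\bar y^k)+\langle K_kx^k,\bar y^k\rangle-\langle K_k\bar x^k,y^k\rangle.$$

For $\Delta_k=E_k(x^k)-E_k(\bar x^k)$, this is the Lagrangian gap, and we call $\mathcal R_N:=\sum_{k=1}^N\mathcal G_k$ the *regret*. Taking suprema over a set of comparison sequences turns a bound on $\mathcal R_N$ into one of the form of [4, Corollary 2.5]. When $Y_k=\{0\}$, we have the ordinary dynamic regret $\mathcal R_N=\sum_k[V_k(x^k)-V_k(\bar x^k)]$.

**Lemma 2.2.** Let Assumption 2.1 hold. Suppose that, for some real numbers $\gamma,\tilde\gamma,e_k$,

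$$\begin{aligned}
\langle\widetilde{\nabla E}_k,x^k-\bar x^k\rangle\ge{}&\Delta_k+\frac{\gamma-\tilde\gamma}2\|x^k-\bar x^k\|^2-\frac L2\|x^k-\breve x^k\|^2\\
&+\frac L8\rho_k^2+A_k-\breve A_k-e_k.
\end{aligned}\tag{2.1}$$

Then

$$\mathcal G_k+\Phi_k+\frac{\gamma-\tilde\gamma}2\|x^k-\bar x^k\|^2+\frac L8\rho_k^2\le\Phi_{k-1}+\varepsilon_k^\dagger+e_k. \tag{2.2}$$

*Proof.* Let $\tilde M_k:=M_k+\operatorname{diag}(L\operatorname{Id},0)$. The two proximal steps read

$$0\in\begin{pmatrix}\partial F_k(x^k)+\widetilde{\nabla E}_k+K_k^*y^k\\ \partial G_k^*(y^k)-K_kx^k\end{pmatrix}+\tilde M_k(v^k-\breve v^k).$$

Testing with $v^k-\bar v^k$, and using convexity and (1.1), gives

$$\begin{aligned}
&\mathcal G_k-\Delta_k+\langle\widetilde{\nabla E}_k,x^k-\bar x^k\rangle+\tfrac12\|v^k-\breve v^k\|_{\tilde M_k}^2+\tfrac12\|v^k-\bar v^k\|_{\tilde M_k}^2\\
&\qquad\le\tfrac12\|\breve v^k-\bar v^k\|_{\tilde M_k}^2.
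\end{aligned}$$

Now insert (2.1). We have $\frac12\|v^k-\bar v^k\|_{\tilde M_k}^2+A_k=\Phi_k$, and likewise for the predictions. Moreover, $\|v^k-\breve v^k\|_{\tilde M_k}^2\ge L\|x^k-\breve x^k\|^2$. This gives (2.2). ∎

## 3 Online differential estimation

We describe our two schemes in Section 3.1, and verify (2.1) for them in Section 3.2. Section 3.3 treats local growth.

### 3.1 Basic constructions and assumptions

A *solver* stores an inner iterate $u^k$ and an adjoint iterate $w^k$. We steer it with a sequence of *probes* $p^k\in\Omega_k$. On frame $k$, it takes its steps at the parameter $\breve p^k:=P_k(p^{k-1})$, and returns an estimate $g^k$ of $\nabla E_k(\breve p^k)$. After that, we choose $p^k$. The method of [4] takes $p^k=x^k$.

Let $d_k^u$ and $d_k^w$ be the distances, assumed finite, of $u^k$ and $w^k$ from the exact inner and adjoint solutions at $\breve p^k$. The following is [4, Assumption 3.3], written for the probes.

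**Assumption 3.1 (Tracking).** There are $\kappa_u,\kappa_w>1$, $\pi_u,\pi_w,\mu_u>0$, and $\alpha_u,\alpha_w\ge0$ not both zero, as well as errors $\varepsilon_{u,k},\varepsilon_{w,k},\tilde\varepsilon_k\ge0$, such that for all $k\ge1$,

$$\begin{aligned}
\kappa_ud_{k+1}^u&\le d_k^u+\pi_u\|p^k-\breve p^k\|+\varepsilon_{u,k},\\
\kappa_wd_{k+1}^w&\le d_k^w+\mu_ud_{k+1}^u+\pi_w\|p^k-\breve p^k\|+\varepsilon_{w,k},\\
\|g^k-\nabla E_k(\breve p^k)\|&\le\alpha_ud_k^u+\alpha_wd_k^w+\tilde\varepsilon_k.
\end{aligned}$$

The verifications in [4, Section 4], for instance for Gauss–Seidel splitting, concern arbitrary parameter sequences in $\Omega_k$. They therefore apply to the probes.

By Lemma A.1,

$$\|g^k-\nabla E_k(\breve p^k)\|\le\sum_{j=1}^{k-1}\psi_{k-j}\|p^j-\breve p^j\|+b_k. \tag{3.1}$$

Here $b_k$ collects the initial and exogenous errors. We fix $a>0$ and $q\in(0,1)$ with $\psi_j\le aq^j$ for $j\ge1$, and write $\varsigma:=\sum_{j\ge1}\psi_j$. Both of our schemes have a parameter $\tilde\gamma>0$.

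**Scheme I (one solver).** Take $p^k:=z^k$ for all $k\ge0$, and

$$\theta\le\tfrac14\min\bigl\{1,\sqrt{L\tilde\gamma}/\varsigma\bigr\}.$$

**Scheme II (two solvers).** Divide the frames $1,2,\ldots$ into consecutive blocks of length

$$B:=\left\lceil\frac{\max\{1,\log(a/\sqrt{L\tilde\gamma})\}}{\log(1/q)}\right\rceil. \tag{3.2}$$

Run two copies of the solver, both starting from $p^0=z^0$ and both stepping on every frame. One copy is *active* in the odd blocks, and the other in the even blocks. The symbols $g^k$, $\breve p^k$, and $b_k$ refer to the active copy.

On the last frame of a block, *reset* the active copy by taking $p^k:=z^k$. In every other case, take $p^k:=\breve p^k$. Thus each copy has a full block in which to recover from a reset.

For this scheme, we assume that every composition of at most $2B$ consecutive predictors is $\Lambda$-Lipschitz for some $\Lambda\ge1$, and take

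$$\theta\le\frac1{16\Lambda B}.$$

Nonexpansive predictors, such as incompressible transport in $L^2$, have $\Lambda=1$. Scheme I needs no condition on the predictors, and for it we set $\Lambda:=1$.

### 3.2 Smoothness of differential estimates

The next lemma bounds both the lag of the probe and the error of the solver by the residuals $\rho_k$.

**Lemma 3.2.** Let Assumptions 2.1 and 3.1 hold. For either scheme, there are non-negative, geometrically decaying sequences $f$ and $h$, determined by the constants above, such that

$$\|x^k-\breve p^k\|\le(f*\rho)_k,\qquad \|g^k-\nabla E_k(\breve p^k)\|\le(h*\rho)_k+b_k,$$

and

$$\sum_jf_j\le\tfrac98,\qquad \sum_jh_j\le\tfrac14\sqrt{L\tilde\gamma}.$$

*Proof.* In Scheme I, $\breve p^k=\breve z^k$ and $\|p^j-\breve p^j\|=\theta\rho_j$. By (3.1), we may take $f=(1,0,0,\ldots)$, $h_0=0$, and $h_j=\theta\psi_j$ for $j\ge1$.

In Scheme II, fix a frame $k$ and the copy active on it. Let $t$ be its last reset before $k$, or $t=0$ if there is none. Then $k-t\le2B$. Writing $P_{j,k}:=P_k\circ\cdots\circ P_{j+1}$, we have the telescoping sum

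$$\breve z^k-\breve p^k=\sum_{j=t+1}^{k-1}\bigl[P_{j,k}(z^j)-P_{j,k}(\breve z^j)\bigr].$$

Since $\|z^j-\breve z^j\|=\theta\rho_j$, it follows that

$$\|\breve z^k-\breve p^k\|\le\Lambda\theta\sum_{j=k-2B+1}^{k-1}\rho_j,\qquad
\|z^k-\breve p^k\|\le\Lambda\theta\sum_{j=k-2B+1}^{k}\rho_j. \tag{3.3}$$

By the first bound, we may take $f_0=1$, $f_j=\Lambda\theta$ for $1\le j\le2B$, and $f_j=0$ otherwise.

Only resets contribute to the sum in (3.1). The resets of the active copy are $2B$ frames apart, and each reset $t<k$ satisfies $k-t>B$. The second bound in (3.3), applied on frame $t$, estimates the jump at $t$ by the residuals with $t-2B<j\le t$. These windows are disjoint, and for $j$ in the window of $t$,

$$\psi_{k-t}\le aq^{\max\{B,\,k-j-2B\}}.$$

We may thus take $h_i=\Lambda\theta aq^{\max\{B,\,i-2B\}}$ for $i>B$, and $h_i=0$ otherwise. By (3.2), we have $aq^B\le\sqrt{L\tilde\gamma}$ and $q/(1-q)\le1/\log(1/q)\le B$. Therefore

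$$\sum_ih_i=\Lambda\theta aq^B\Bigl(2B+\frac q{1-q}\Bigr)\le\frac3{16}\sqrt{L\tilde\gamma}.\qquad∎$$

We can now prove the main result. Its hypothesis (3.4) is the three-point inequality of [4, Theorem 3.6], imposed at the point where the solver is run. The choices $\Delta_k=E_k(x^k)-E_k(\bar x^k)$ and $\Delta_k=\langle\nabla E_k(\bar x^k),x^k-\bar x^k\rangle$ give the function value and monotonicity versions, respectively. We do not require $\gamma$ to be positive.

**Theorem 3.3 (Smoothness with the exact factor).** Let Assumptions 2.1 and 3.1 hold, and run Algorithm 2.1 with Scheme I or II. Suppose that, for some $\gamma\in\mathbb R$ and all $1\le k\le N$,

$$\langle\nabla E_k(\breve p^k),x^k-\bar x^k\rangle\ge\Delta_k+\frac\gamma2\|x^k-\bar x^k\|^2-\frac L2\|x^k-\breve p^k\|^2. \tag{3.4}$$

Then (2.1) holds for $1\le k\le N$, with errors $e_k$ that satisfy

$$\sum_{k=1}^N\omega^ke_k\le\sum_{k=1}^N\omega^k\beta_k,\qquad
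\beta_k:=\min\bigl\{b_k^2/\tilde\gamma,\ b_k\|x^k-\bar x^k\|\bigr\}, \tag{3.5}$$

for all $\omega\in[1,\omega_0]$. The constant $\omega_0>1$ depends only on the tracking constants, $L$, and the parameters of the scheme.

*Proof.* Write $r:=\|x^k-\bar x^k\|$. By (3.4) and Lemma 3.2,

$$\langle g^k,x^k-\bar x^k\rangle\ge\Delta_k+\frac\gamma2r^2-\frac L2(f*\rho)_k^2-(h*\rho)_kr-b_kr.$$

Young's inequality gives

$$(h*\rho)_kr\le\frac{\tilde\gamma}4r^2+\frac{(h*\rho)_k^2}{\tilde\gamma},\qquad b_kr\le\frac{\tilde\gamma}4r^2+\beta_k.$$

Set $\chi:=\frac9{16}f+h/(4\sqrt{L\tilde\gamma})$. Using (1.2), we obtain

$$\langle g^k,x^k-\bar x^k\rangle\ge\Delta_k+\frac{\gamma-\tilde\gamma}2r^2-L(\chi*\rho^2)_k-\beta_k. \tag{3.6}$$

The anchor term compensates for the convolution. Indeed, expanding $\|z^k-\bar x^k\|^2$ shows that

$$L\langle x^k-\breve z^k,x^k-\bar x^k\rangle=L\Bigl(1-\frac\theta2\Bigr)\rho_k^2+\frac m2\|z^k-\bar x^k\|^2-\frac m2\|\breve z^k-\bar x^k\|^2.$$

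We subtract $L\langle x^k-\breve x^k,x^k-\bar x^k\rangle$, expanded by (1.1), and use $\theta\le1/4$. This gives

$$L\langle\breve x^k-\breve z^k,x^k-\bar x^k\rangle\ge\frac{7L}8\rho_k^2+A_k-\breve A_k-\frac L2\|x^k-\breve x^k\|^2. \tag{3.7}$$

The sum of (3.6) and (3.7) is (2.1) with

$$e_k:=\beta_k+L\Bigl[(\chi*\rho^2)_k-\tfrac34\rho_k^2\Bigr].$$

Finally, $\sum_j\chi_j\le\frac{81}{128}+\frac1{16}<\frac34$, and $\chi$ decays geometrically. Hence $\sum_j\omega_0^j\chi_j\le\frac34$ for some $\omega_0>1$. For $1\le\omega\le\omega_0$, exchanging the order of summation gives

$$\sum_{k=1}^N\omega^k(\chi*\rho^2)_k\le\frac34\sum_{k=1}^N\omega^k\rho_k^2,$$

which proves (3.5). ∎

To state explicit regret bounds, we collect the primal-dual initialisation and prediction errors into

$$\mathcal P_N:=\tfrac12\|v^0-\bar v^0\|_{M_0}^2+\tfrac12\sum_{k=1}^N\Bigl(\|\breve v^k-\bar v^k\|_{M_k}^2-\|v^{k-1}-\bar v^{k-1}\|_{M_{k-1}}^2\Bigr).$$

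Terms of this kind also occur with exact gradients [2]. They contain no constants of the solver, and they vanish when $Y_k=\{0\}$ and $\tau=1/L$.

**Corollary 3.4 (Regret).** Under the assumptions of Theorem 3.3, with $\Delta_k=E_k(x^k)-E_k(\bar x^k)$,

$$\mathcal R_N\le\Phi_0+\sum_{k=1}^N\Bigl(\varepsilon_k^\dagger+\beta_k+\frac{\tilde\gamma-\gamma}2\|x^k-\bar x^k\|^2\Bigr). \tag{3.8}$$

Suppose further that the predictors are nonexpansive, $\operatorname{diam}\Omega_k\le D$, and

$$1+D^{-1}\sum_{k=1}^N\|\bar x^k-P_k(\bar x^{k-1})\|\le T.$$

With $\Lambda=1$ and the largest admissible $\theta$, the following hold.

1. If $\gamma>0$ and $\tilde\gamma=\gamma$, then
$$\mathcal R_N\le\mathcal P_N+mD^2T+\frac1\gamma\sum_{k=1}^Nb_k^2,\qquad
m=\begin{cases}4\max\{L,\varsigma\sqrt{L/\gamma}\},&\text{Scheme I},\\ 16LB,&\text{Scheme II}.\end{cases}$$
2. If $\gamma=0$, then Scheme I with $\tilde\gamma=(\varsigma^2L)^{1/3}(T/N)^{2/3}$ gives
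$$\mathcal R_N\le\mathcal P_N+D^2\bigl[4LT+5(\varsigma^2LNT^2)^{1/3}\bigr]+D\sum_{k=1}^Nb_k.$$
3. If $\gamma=0$, then Scheme II with $\tilde\gamma=LT/N$ gives
$$\mathcal R_N\le\mathcal P_N+17LD^2T\left\lceil\frac{\max\{1,\log(aL^{-1}\sqrt{N/T})\}}{\log(1/q)}\right\rceil+D\sum_{k=1}^Nb_k.$$

*Proof.* Summing (2.2) and using (3.5) with $\omega=1$ gives (3.8). For nonexpansive predictors,

$$\|\breve z^k-\bar x^k\|\le\|z^{k-1}-\bar x^{k-1}\|+\|\bar x^k-P_k(\bar x^{k-1})\|.$$

Hence the anchor part of $\varepsilon_k^\dagger$ is at most $mD\|\bar x^k-P_k(\bar x^{k-1})\|$, and

$$\Phi_0+\sum_{k=1}^N\varepsilon_k^\dagger\le\mathcal P_N+mD^2T.$$

This proves the first claim. For $\gamma=0$, the remaining terms of (3.8) sum to at most $D\sum_kb_k+\tilde\gamma ND^2/2$. Inserting the stated values of $\tilde\gamma$ proves the other two claims. ∎

For a fixed $\sigma$, the weight of the primal distances in [4], after division by $\tau$, is at least $\lambda_E+\sigma\|K_k\|^2$. Here the total weight is $m+\sigma\|K_k\|^2$, if we use the largest $\tau$ and $\|K_k\|$ is constant. Scheme I has $m\le4L+2\varsigma^2/\gamma$, so its order is never worse than that of $\lambda_E$.

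### 3.3 Local growth and persistent errors

For nonlinear problems, (3.4) is usually available only near a solution. The hypotheses of the next lemma are of the kind verified for quadratic data terms in [4, Section 3.4]. We allow $\delta=\infty$.

**Lemma 3.5.** Let $\nabla E_k$ be $\ell$-Lipschitz, and let $E_k$ be $2\gamma$-strongly convex on $\mathbb B(\hat x,2\delta)$, where $0\le2\gamma\le\ell$ and $\ell>0$. Let $L\ge\ell+2\gamma$. If $\breve p^k,\bar x^k\in\mathbb B(\hat x,\delta)$, then (3.4) holds with $\Delta_k=E_k(x^k)-E_k(\bar x^k)$. If $\bar x^k=\hat x$, it also holds with $\Delta_k=\langle\nabla E_k(\hat x),x^k-\hat x\rangle$.

*Proof.* Write $E,p,x,\bar x$ for $E_k,\breve p^k,x^k,\bar x^k$. Since $\|p-\bar x\|^2\ge\frac12\|x-\bar x\|^2-\|x-p\|^2$, it suffices to prove

$$\langle\nabla E(p),x-\bar x\rangle\ge\Delta_k+\gamma\|p-\bar x\|^2-\tfrac\ell2\|x-p\|^2.$$

In the first case, this follows by adding the strong convexity inequality between $p$ and $\bar x$ to the descent inequality between $p$ and $x$.

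In the second case, let $\varphi:=E-E(\hat x)-\langle\nabla E(\hat x),\cdot-\hat x\rangle$. This function is non-negative on $\mathbb B(\hat x,2\delta)$, which contains $p-\nabla\varphi(p)/\ell$. The descent inequality therefore gives $\|\nabla\varphi(p)\|^2\le2\ell\varphi(p)$. By Young's inequality and strong convexity,

$$\langle\nabla\varphi(p),x-p\rangle\ge-\varphi(p)-\tfrac\ell2\|x-p\|^2,\qquad
\langle\nabla\varphi(p),p-\hat x\rangle\ge\varphi(p)+\gamma\|p-\hat x\|^2.$$

Adding these finishes the proof. ∎

Let $\hat v^k=(\hat x^k,\hat y^k)$ be critical points, that is,

$$-\nabla E_k(\hat x^k)-K_k^*\hat y^k\in\partial F_k(\hat x^k),\qquad K_k\hat x^k\in\partial G_k^*(\hat y^k). \tag{3.9}$$

**Theorem 3.6 (Locality on an infinite horizon).** Let Assumptions 2.1 and 3.1 hold. For every $k\ge1$, let $E_k$ satisfy the hypotheses of Lemma 3.5 at $\hat x^k$, with common constants and $\gamma>0$. Use either scheme with $\tilde\gamma=\gamma/2$. Form $\Phi_k$ and $\varepsilon_k^\dagger$ with $\bar v^k=\hat v^k$, and set $\eta_k:=\varepsilon_k^\dagger+2b_k^2/\gamma$. Assume one of the following.

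(a) For all $n\ge1$, we have $\Phi_0+\sum_{k=1}^n\eta_k\le m\delta^2/(8\Lambda)$.

(b) For all $k\ge1$, we have $\operatorname{diam}\operatorname{dom}G_k^*\le D_Y$ and $\eta_k\le\eta$, where $\eta\ge0$ and

$$\Phi_0+\frac{D_Y^2}\sigma+\frac{\omega\eta}{\omega-1}\le\frac{m\delta^2}{8\Lambda},\qquad
\omega:=\min\Bigl\{\omega_0,\ 1+\frac\gamma{4(m+\tau^{-1})}\Bigr\}.$$

Then $\breve p^k\in\mathbb B(\hat x^k,\delta)$ for all $k\ge1$. Consequently, (3.8) holds for every $N$ and every comparison sequence with $\bar x^k\in\mathbb B(\hat x^k,\delta)$.

*Proof.* In case (a), set $\omega:=1$ and $c:=0$. In case (b), set $c:=D_Y^2/\sigma$. Suppose that the inclusion holds for $1\le k\le n$, where $n\ge0$.

For these $k$, Lemma 3.5 and Theorem 3.3 give (2.2) with $\bar v^k=\hat v^k$ and $\Delta_k=\langle\nabla E_k(\hat x^k),x^k-\hat x^k\rangle$. For this choice, the subgradient inequalities from (3.9) give $\mathcal G_k\ge0$.

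Since $M_k\le2\operatorname{diag}(\tau^{-1}\operatorname{Id},\sigma^{-1}\operatorname{Id})$ and $\|z^k-x^k\|\le\rho_k$,

$$\Phi_k\le(m+\tau^{-1})\|x^k-\hat x^k\|^2+m\rho_k^2+\sigma^{-1}\|y^k-\hat y^k\|^2.$$

Moreover, $(\omega-1)(m+\tau^{-1})\le\gamma/4\le L/16$. In both cases, (2.2) therefore implies

$$\omega\Phi_k+\frac L{16}\rho_k^2\le\Phi_{k-1}+\varepsilon_k^\dagger+e_k+(\omega-1)c.$$

We multiply by $\omega^{k-1-n}$, sum over $k\le n$, apply (3.5), and add $\varepsilon_{n+1}^\dagger$. This yields

$$\breve\Phi_{n+1}+\frac L{16}\sum_{k=1}^n\omega^{k-1-n}\rho_k^2\le\Phi_0+c+\sum_{k=1}^{n+1}\omega^{k-1-n}\eta_k\le\frac{m\delta^2}{8\Lambda}. \tag{3.10}$$

In Scheme I, $\breve p^{n+1}=\breve z^{n+1}$, so the inclusion for $n+1$ follows.

In Scheme II, $\omega-1\le\theta/16\le1/(256B)$, so $\omega^{2B}\le2$. By (3.3) and the Cauchy–Schwarz inequality,

$$\|\breve z^{n+1}-\breve p^{n+1}\|^2\le\frac{\Lambda\theta}8\sum_{k=n+1-2B}^n\rho_k^2\le\frac{\Lambda L}{4m}\sum_{k=1}^n\omega^{k-1-n}\rho_k^2.$$

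Also, $\|\breve z^{n+1}-\hat x^{n+1}\|^2\le2\breve\Phi_{n+1}/m$. Thus $\|\breve p^{n+1}-\hat x^{n+1}\|^2$ is at most $8\Lambda/m$ times the left-hand side of (3.10), and hence at most $\delta^2$.

This completes the induction. The last claim follows from Lemma 3.5 and Corollary 3.4. ∎

**Remark 3.7.** If $\|z^0-\hat x^0\|<\delta/(2\sqrt\Lambda)$, then the inequality in (b) holds for a small enough $\theta$ and some $\eta>0$. No closeness of $v^0$ to $\hat v^0$ is needed, and $\tau$ and $\sigma$ do not have to be reduced.

## 4 Lower bounds

Throughout this section, the spaces are fixed and the predictors are identities. For $\ell>0$ and $q\in(0,1)$, we consider solvers that may return any $g^k$ with

$$\|g^k-\nabla E_k(\breve p^k)\|\le\ell d_k,\qquad d_{k+1}=q\bigl(d_k+\|\breve p^{k+1}-\breve p^k\|\bigr). \tag{4.1}$$

This is Assumption 3.1 with $\kappa_u=1/q$, $\pi_u=1$, $\alpha_u=\ell$, $\alpha_w=0$, and no exogenous errors. Thus $\psi_j=\ell q^j$ and $\varsigma=\ell q/(1-q)$.

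Any such answers arise from a composite problem. Take $S_{k,u}(x)=(x,0)\in X\times\mathbb R$, the inner iterate $u^k=(\breve p^k,d_k)$, and

$$J_k(x,t)=E_k(x)+t\langle\nu_k,x\rangle,\qquad\text{where}\quad d_k\nu_k=g^k-\nabla E_k(\breve p^k),\quad\|\nu_k\|\le\ell.$$

Then $g^k=\nabla_xJ_k(u^k)$. For $s$ solvers, replace $\mathbb R$ by $\mathbb R^s$.

### 4.1 The estimate without an anchor

We first show that a sharper analysis alone could not remove the restriction $\tau=O(\gamma/\varsigma^2)$ from [4].

**Proposition 4.1.** Let $0<\mu\le\ell$, $\sigma>0$, and $4\mu/\varsigma^2\le\tau<4/\mu$. On $X=Y=\mathbb R^2$, let

$$E_k=\tfrac\mu2\|\cdot\|^2,\qquad F_k=0,\qquad G_k^*=0,\qquad K_k=\sqrt{\mu/\sigma}\,\operatorname{Id}.$$

For some initialisation and some answers satisfying (4.1), the method with $p^k=x^k$ and $\widetilde{\nabla E}_k=g^k$ has regret $\mathcal R_N=\mu N/2$ against the saddle point $0$.

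*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and choose $\zeta$ with $|\zeta|=1$ and $|\zeta-1|^2=\tau\mu$. Then $(\zeta-1)^2=-\tau\mu\zeta$. Set

$$x^k=\zeta^k,\qquad y^k=\sqrt{\sigma\mu}\,\frac{2\zeta-1}{\zeta-1}\zeta^k,\qquad g^k=-\mu x^{k-1}.$$

The dual update holds by construction. The primal update holds because

$$x^k-x^{k-1}+\tau g^k+\tau K_k^*y^{k-1}=\zeta^{k-1}\Bigl(\zeta-1+\frac{\tau\mu\zeta}{\zeta-1}\Bigr)=0.$$

The recursion in (4.1) has the constant solution $d_k=q\sqrt{\tau\mu}/(1-q)$. The gradient error is $2\mu\le\varsigma\sqrt{\tau\mu}=\ell d_k$, so the answers are admissible. Finally, $\mathcal G_k=\mu/2$ for all $k$. ∎

### 4.2 Arbitrary methods

Let $X$ be an infinite-dimensional Hilbert space, $\Omega$ its closed unit ball, $F_k$ the indicator function of $\Omega$, and $Y=\{0\}$.

An *$s$-solver method* chooses on each frame one query $\breve p^k\in\Omega$ for each of $s$ solvers, as a deterministic function of the earlier answers. It receives $s$ answers, and then outputs $x^k\in\Omega$. Each solver obeys (4.1) with its own sequence $d_k$, starting from $d_1=0$.

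**Theorem 4.2.** Let $\ell\ge32\mu>0$, and let $s,N,T\ge1$ be integers. Put

$$m_1:=\ell+\varsigma\sqrt{\ell/\mu},\qquad m_s:=\ell\Bigl(1+\frac{\log(\ell/\mu)}{\log(1/q)}\Bigr)\quad(s\ge2).$$

For every $s$-solver method, there are admissible answers and $\mu$-strongly convex functions $E_1,\ldots,E_N$ with $\ell$-Lipschitz gradients, whose minimisers $\bar x^k\in\Omega$ change at most $T-1$ times, such that

$$\sum_{k=1}^N\bigl[E_k(x^k)-E_k(\bar x^k)\bigr]\ge\min\Bigl\{\frac{\mu N}4,\ \frac{Tm_s}{768}\Bigr\}.$$

*Proof.* Set $R:=\ell/\mu$, $n:=\lfloor R/32\rfloor\ge R/64$, and $C:=\sqrt{32n}\le\sqrt R$.

*Step 1: the functions.* We will choose orthonormal vectors $\xi_0,\xi_1,\ldots,\xi_{Tn}$. Divide the indices $1,\ldots,Tn$ into $T$ consecutive groups of size $n$. For an index $j$ in the group $I$, define

$$x_j^*:=\frac{\xi_0}{\sqrt2}+\frac1{\sqrt{2n}}\sum_{i\in I}\xi_i,\qquad
\lambda_j(x):=\langle C\xi_j-x_j^*,x_j^*-x\rangle,$$

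and

$$H_j(x):=\frac\mu2\|x-x_j^*\|^2+\mu\,\phi(\lambda_j(x)),\qquad \phi(t):=\int_0^t\min\{1,\max\{0,r\}\}\,dr.$$

We have $\|x_j^*\|=1$ and $C\langle\xi_j,x_j^*\rangle=4$. The function $H_j$ is $\mu$-strongly convex, and has the minimum value $0$ at $x_j^*$. Its gradient is Lipschitz with factor

$$\mu\bigl(1+\|C\xi_j-x_j^*\|^2\bigr)=\mu(C^2-6)\le\ell.$$

Explicitly,

$$\nabla H_j(x)=\mu x-\mu C\phi'(\lambda_j(x))\xi_j-\mu\bigl[1-\phi'(\lambda_j(x))\bigr]x_j^*. \tag{4.2}$$

On $\Omega$, we have $\lambda_j(x)\ge2-C\langle\xi_j,x\rangle$. Hence the last term of (4.2) vanishes whenever $x\in\Omega$ and $\langle\xi_j,x\rangle\le1/C$.

*Step 2: the answers.* Call a query *settled* if its solver has $d_k<1/R$. On frame $1$, choose $\xi_1$ orthogonal to all the queries, and make $j=1$ the current index.

On a later frame, check whether some settled query $p$ has $\langle\xi_j,p\rangle>1/C$. If so, increase $j$ by one. Choose the new $\xi_j$ orthogonal to the previously chosen vectors and to all queries so far, including those of this frame. If the new index would be $Tn+1$, stop instead.

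On every frame before the stop, let $E_k:=H_j$, and answer each query $p$ by

$$g:=\mu p-\mu C\phi'(\lambda_j(p))\xi_j.$$

At the stop, or after frame $N$ if there is no stop, choose $\xi_0$ and all remaining vectors orthogonal to all queries and outputs so far. From the stop onwards, use $E_k=H_{Tn}$ with exact answers.

This procedure is consistent. Vectors chosen after a query are orthogonal to it, so $\lambda_j(p)$ is determined by the vectors already chosen. By (4.2), settled queries receive exact answers, and the others have an error of at most $\mu\le\ell d_k$.

Before the stop, $x^k\perp\xi_0$, so $\|x^k-x_j^*\|^2\ge1/2$. Each such frame thus costs at least $\mu/4$, and later frames have non-negative cost. If there is no stop, the claim follows. We therefore assume that a stop occurs.

*Step 3: the duration of an index.* Suppose that $j$ becomes current on frame $t$, and that the next increase, or the stop, occurs on frame $t'$. The solver that causes it has $\langle\xi_j,\breve p^t\rangle=0$ and $\langle\xi_j,\breve p^{t'}\rangle>1/C$. Therefore

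$$\sum_{k=t+1}^{t'}\|\breve p^k-\breve p^{k-1}\|>R^{-1/2}. \tag{4.3}$$

Since this solver is settled on frame $t'$, (4.1) gives $R^{-1}>d_{t'}\ge q^{t'-t}R^{-1/2}$. Thus

$$t'-t\ge\max\Bigl\{1,\frac{\log R}{2\log(1/q)}\Bigr\}.$$

There are $Tn\ge TR/64$ such intervals, so the total cost is at least

$$\frac{T\ell}{256}\max\Bigl\{1,\frac{\log R}{2\log(1/q)}\Bigr\}. \tag{4.4}$$

This proves the claim for $s\ge2$.

*Step 4: one solver.* For $s=1$, we modify the frames before the stop whose query $p$ is not settled. On these, we take

$$E_k:=\frac{\mu_k}2\|\cdot-x_j^*\|^2,\qquad \mu_k:=\ell\min\{1,d_k\}\in[\mu,\ell],$$

and answer $\mu_kp$. The error is $\mu_k\le\ell d_k$, so this is admissible, and Steps 2 and 3 remain valid. Every frame before the stop now costs at least $\ell c_k/4$, where

$$c_k:=\max\bigl\{R^{-1},\min\{1,d_k\}\bigr\}.$$

For an interval as in Step 3, both $d_t$ and $d_{t'}$ are below $1/R$. We claim that

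$$\sum_{k=t}^{t'-1}c_k\ge\frac q{2(1-q)\sqrt R}. \tag{4.5}$$

Suppose first that $d_k\le1$ throughout the interval. Then (4.1) and (4.3) give

$$R^{-1/2}<\frac{1-q}q\sum_{k=t+1}^{t'}d_k+d_{t'}-d_t\le\frac{1-q}q\sum_{k=t}^{t'-1}c_k+R^{-1},$$

where we used $d_{t'}\le c_t$. Since $R\ge4$, (4.5) follows.

Otherwise, $d_{k_0}>1$ for some $t<k_0<t'$. Then $d_{k_0+i}\ge q^i$ for all $i\ge0$, and in particular $q^{t'-k_0}<1/R$. Hence

$$\sum_{k=k_0}^{t'-1}c_k\ge\frac{1-q^{t'-k_0}}{1-q}\ge\frac{1-R^{-1}}{1-q},$$

which also implies (4.5).

Each interval thus costs at least $\varsigma/(8\sqrt R)$, and the total cost is at least $T\varsigma\sqrt R/512$. Together with (4.4), this gives the bound $Tm_1/768$. ∎

**Corollary 4.3 (Minimax regret).** Consider $s$-solver methods, functions with $\ell$-Lipschitz gradients, and comparison sequences in $\Omega$ of total length at most $2(T-1)$, where $T\ge1$ is an integer. Up to absolute constant factors, the minimax regret is as follows.

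1. For $\mu$-strongly convex functions with $\ell\ge32\mu$, it is $Tm_s$, provided $N\ge Tm_s/\mu$.
2. For convex functions, and $N/T$ large enough depending on $q$, it is
$$(\varsigma^2\ell NT^2)^{1/3}\quad\text{if }s=1,\qquad
\ell T\Bigl(1+\frac{\log(N/T)}{\log(1/q)}\Bigr)\quad\text{if }s\ge2.$$

Scheme I attains these orders for $s=1$, and Scheme II for every $s\ge2$.

*Proof.* For the upper bounds, apply Lemma 3.5 with $\delta=\infty$, $\gamma=\mu/2$, and $L=\ell+\mu$, where $\mu=0$ in the convex case. Then use Corollary 3.4 with $\tau=1/L$, $D=2$, $a=\ell$, $b_k=0$, and $\mathcal P_N=0$.

The first lower bound is Theorem 4.2. For the second, apply that theorem with $\mu=(\varsigma^2\ell)^{1/3}(T/N)^{2/3}$ if $s=1$, and with $\mu=\ell\sqrt{T/N}$ if $s\ge2$. ∎

**Remark 4.4 (Scope).** Scheme II takes twice as many solver steps as Scheme I. In the model (4.1), giving these steps to one solver only replaces $q$ by $q^2$, which leaves the orders $\mu^{-1/2}$ and $N^{1/3}$ unchanged. The improvement therefore comes from storing a second pair of iterates.

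The lower bounds describe what the tracking inequalities alone can guarantee. They do not exclude better methods for a particular PDE, in a fixed dimension, or with randomisation. The upper bounds for $\gamma=0$ still require (3.4). This holds for convex data terms with Lipschitz gradients, but we do not claim it globally for EIT.

## Appendix A. Technical tracking estimates

The following estimate is essentially [3, Lemma A.2], with the errors of [4] included. For $j\ge0$, let

$$\psi_j:=\alpha_u\pi_u\kappa_u^{-j}+\alpha_w\pi_w\kappa_w^{-j}+\alpha_w\mu_u\pi_u\sum_{i=1}^j\kappa_u^{-i}\kappa_w^{-(j+1-i)}.$$

Also set

$$\varepsilon_0:=\max\Bigl\{\frac{d_1^u}{\pi_u},\frac{d_1^w}{\pi_w}\Bigr\},\qquad
\varepsilon_j:=\max\Bigl\{\frac{\varepsilon_{u,j}}{\pi_u},\frac{\varepsilon_{w,j}}{\pi_w}\Bigr\}\quad(j\ge1).$$

**Lemma A.1.** Under Assumption 3.1, inequality (3.1) holds with

$$b_k:=\tilde\varepsilon_k+\psi_{k-1}\varepsilon_0+\sum_{j=1}^{k-1}\psi_{k-j}\varepsilon_j.$$

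In both the $1$-norm and the $2$-norm over $k=1,\ldots,N$,

$$\|b\|\le\|\tilde\varepsilon\|+(\psi_0+\varsigma)\varepsilon_0+\varsigma\|\varepsilon\|.$$

Moreover,

$$\varsigma=\frac{\alpha_u\pi_u}{\kappa_u-1}+\frac{\alpha_w\pi_w}{\kappa_w-1}+\frac{\alpha_w\mu_u\pi_u}{(\kappa_u-1)(\kappa_w-1)}.$$

With $\kappa:=\min\{\kappa_u,\kappa_w\}$, the bound $\psi_j\le aq^j$ holds, for example, for $q=\kappa^{-1/2}$ and $a=\psi_0+\alpha_w\mu_u\pi_u/\log\kappa$.

*Proof.* Write $r_j:=\|p^j-\breve p^j\|+\varepsilon_j$. Induction on the first two tracking inequalities gives

$$\begin{aligned}
d_k^u&\le\kappa_u^{-(k-1)}\pi_u\varepsilon_0+\pi_u\sum_{j=1}^{k-1}\kappa_u^{-(k-j)}r_j,\\
d_k^w&\le\kappa_w^{-(k-1)}\pi_w\varepsilon_0+\sum_{j=1}^{k-1}\kappa_w^{-(k-j)}\bigl(\mu_ud_{j+1}^u+\pi_wr_j\bigr).
\end{aligned}$$

Insert the first bound into the second, and both into the third tracking inequality. The coefficient of $r_j$ is then $\psi_{k-j}$, and that of $\varepsilon_0$ is $\psi_{k-1}$. This proves (3.1).

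The norm bound is Young's convolution inequality, and the formula for $\varsigma$ follows by summing geometric series. Finally, the sum in the definition of $\psi_j$ is at most $j\kappa^{-j}$, and $j\kappa^{-j/2}\le1/\log\kappa$. ∎

The constant $\varsigma_1$ of [4] equals $\max\{\kappa_u,\kappa_w\}(\psi_0+\varsigma)$. It is thus at least $\varsigma$, which justifies the comparison in Section 1.
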